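# Exact Constants of Approximation by Real Exponential Sums and Nearly Exponential Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ritter has shown that networks with a nearly exponential activation function, such as the logistic one, imitate sums of real exponentials. He obtained their order of approximation from sums whose intensities (input weights) form a rectangular lattice. We determine how much is gained by leaving the lattice, with no bound on the output weights. In dimension one, exponential sums gain nothing. Even if the $N$ intensities depend arbitrarily on the target, the worst uniform error for $1$-Lipschitz functions on $[0,1]$ is $(\pi/4+o(1))/N$, as for polynomials, and a wave requires $\pi$ terms per wavelength. The proof also yields the asymptotically exact constant in the Bernstein inequality of Borwein and Erdélyi. In dimension $d\ge2$, real exponentials reach the Nyquist density. For compact sets $K$ and $S=-S$ and large $R$, a number $(|K||S|+\varepsilon)(R/2\pi)^d$ of them suffices to approximate, uniformly on $K$ and with exponentially small error, all plane waves with frequencies in $RS$. No linear space of asymptotically smaller dimension does this. Consequently, for $d\ge2$, every nearly exponential activation function admits hidden layers, fixed in advance, that attain the $L^2$ Kolmogorov width of the unit ball of $H^1([0,1]^d)$ up to a factor $1+o(1)$. Ritter's exponential polynomials need $\pi^{d/2}\Gamma(d/2+1)$ times as many terms.**

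***Index Terms*—Bernstein inequality, exact constants, exponential sums, Kolmogorov width, nearly exponential activation function, Nyquist density.**

## I. Introduction

### A. Background

Ritter [17] calls an activation function *nearly exponential* if affine changes of its argument and its value bring it arbitrarily close to $e^t$, uniformly for $t\le0$. Examples are $1/(1+e^{-t})$, $\tanh t$, $\min(e^t,1)$, and $e^t$ itself. On a compact set, a network of such units reproduces any sum of $N$ real exponentials to any precision, using $N$ units and a constant. Exponential sums therefore describe what can be guaranteed for the whole class.

Ritter places the intensities on a small rectangular lattice, where the sums behave like algebraic polynomials. He obtains the order $O(N^{-1/d})$ for Lipschitz functions, with explicit constants. He asks whether discontinuous approximation operators can do better [17, Comment III-C a)]. He also points out that the lattice does not exhaust the freedom in the input weights [17, Section IV-B].

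Much is known about the *order* of approximation. Mhaskar [15] obtained $O(N^{-r/d})$ for smoothness $r$ and many smooth activation functions. Wang and Xu [20] studied nearly exponential networks by means of moduli of smoothness. Maiorov and Meir [14] showed that arbitrary logistic networks cannot beat $(N\log N)^{-r/d}$; see also Goebbels [4]. Hidden layers that are independent of the target and attain the optimal Sobolev order were recently constructed by Li, Mao, and Xu [12] and by Fu and Wang [3].

These results leave the *constant* open, and this is where polynomials are wasteful. They need $\pi$ degrees of freedom per wavelength [6], whereas the Nyquist–Landau density [11] is two. The loss recurs in every coordinate. In numerical analysis it is reduced by conformal changes of variable [8], but these lead out of the class of exponential sums.

We show that real exponential sums cannot avoid this loss in dimension one, and that they can avoid it entirely in every higher dimension. To our knowledge, neither statement was known. The closest earlier result is the inequality of Borwein and Erdélyi [2]. For sums $g$ of a constant and $N$ real exponentials, and $a<x<b$, it states that

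$$\frac{N-1}{e-1}\le \min(x-a,b-x)\,\sup_g\frac{|g'(x)|}{\max_{[a,b]}|g|}\le 2N-1. \tag{1}$$

We find that the middle term is $(1+o(1))N$.

### B. Outline

Section II treats dimension one. We bound the growth of an exponential sum off the real axis and derive the exact constants, Theorem 2.3. Section III treats $d\ge2$. There we put the intensities on real rational curves and attain the Nyquist density, Theorem 3.4. In Section IV, we apply both results to hidden layers fixed in advance and compute the cost of the rectangular lattice, Theorem 4.1. Section V discusses the limits of the results.

### C. Notation

For a finite set $\Lambda\subseteq\mathbf R^d$ of *intensities*, $V(\Lambda)$ is the complex span of the functions $e^{\lambda\cdot x}$, $\lambda\in\Lambda$. It is closed under taking real parts, so real targets need only real coefficients. The union of all $V(\Lambda)$ with $\#\Lambda\le N$ is $\mathcal E_N$.

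Uniform and mean-square distances are written $d_\infty$ and $d_2$. The Lebesgue measure of $K$ is $|K|$, and $K^r$ is the closed $r$-neighborhood of $K$ in the maximum norm. We put $\hat f(y)=\int f(x)e^{-iy\cdot x}dx$. The positive constants $C$ and $c$ may change from line to line. They do not depend on the large parameters $N$, $n$, and $R$.

## II. Exponential Sums in One Variable

### A. Explanation

The wave $e^{iyt}$ is bounded by $e^{|y|\sinh u}$ on the ellipse with foci $\pm1$ and sum of semiaxes $e^u$. Bernstein's theorem on analytic functions, applied with small $u$, gives

$$\min_{\deg p<N}\ \max_{|t|\le1}|e^{iyt}-p(t)|\le Ce^{-cN},\qquad |y|\le(1-\varepsilon)N, \tag{2}$$

with constants depending on $\varepsilon$. Polynomials of degree $<N$ are limits of sums with intensities $0,\alpha,\dots,(N-1)\alpha$ as $\alpha\to0$. We will show that no other intensities reach essentially higher frequencies at the center of the interval.

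We use Hörmander's theorem [9, Theorem 4.4.2] in the following form. If $\varphi$ is subharmonic on $\mathbf C$ and $\int|b|^2e^{-\varphi}<\infty$, then $\bar\partial u=b$ has a solution with

$$\int|u|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int|b|^2e^{-\varphi}. \tag{3}$$

Both integrals are with respect to area. Interpolation by means of (3) is a standard method. The work lies in finding a weight that is sharp for every $\Lambda$. For related asymptotics with regularly spaced exponents, see Lubinsky and Saff [13].

### B. Growth off the Real Axis

In this subsection, norms refer to $[-1,1]$.

*Proposition 2.1:* For every $\varepsilon>0$ there are $C,c>0$ such that, for all $N\ge1$, all $g\in\mathcal E_N$, and all complex $z$ with $|z|\le c$,

$$|g(z)|\le CN^2e^{(1+\varepsilon)N|\operatorname{Im}z|}\,\|g\|_2 .$$

*Proof:* It is enough to prove this with $R=(1+\varepsilon)^3N$ in place of $(1+\varepsilon)N$. Let $g\in V(\Lambda)$. We may assume $0\in\Lambda$, since raising $N$ by one only affects $C$.

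i) *The weight.* Put $a=1/(1+\varepsilon)$ and define $\rho>0$ by

$$\sum_{\lambda\in\Lambda}(\rho^2+\lambda^2)^{-1/2}=a .$$

Then $\rho\le N/a=a^2R$. The substitution

$$\zeta=\xi+iy=\rho\sinh(s+i\vartheta),\qquad s\in\mathbf R,\quad|\vartheta|<\pi/2,$$

maps a strip conformally onto the plane without the slits $\{iy:|y|\ge\rho\}$. Writing $\lambda=\rho\sinh s_\lambda$, we have

$$\sum_\lambda \operatorname{sech}s_\lambda=a\rho. \tag{4}$$

Define

$$U(\zeta)=a\rho\cosh s\cos\vartheta-\sum_\lambda\operatorname{artanh}\frac{\cos\vartheta}{\cosh(s-s_\lambda)} .$$

The first term is harmonic. The summand is the Green function $-\log|\tanh((s+i\vartheta-s_\lambda)/2)|$ of the strip. Thus $U$ is harmonic off the slits and $\Lambda$, equals $\log|\zeta-\lambda|+O(1)$ near $\lambda$, and extends continuously by $0$ to the slits.

The two banks of a slit correspond to $s$ and $-s$. The sum of the two normal derivatives of $U$, directed away from the slit, is a positive multiple of

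$$2a\rho\cosh s-\sum_\lambda\big(\operatorname{sech}(s-s_\lambda)+\operatorname{sech}(s+s_\lambda)\big).$$

Each summand equals

$$\frac{2\cosh s\cosh s_\lambda}{\cosh^2s_\lambda+\sinh^2s}\le2\cosh s\operatorname{sech}s_\lambda ,$$

so the expression is nonnegative by (4). The tips of the slits are removable by continuity. Hence $U$ is subharmonic on $\mathbf C$.

Between the tips we have $s=0$, and there $U\le0$ by (4) and $\operatorname{artanh}x\ge x$. Moreover, $U\le a|\xi|+a\rho$ everywhere. The maximum principle for subharmonic functions bounded above, applied in each half plane, gives

$$U(\zeta)\le a|\xi|\qquad\text{on }\mathbf C. \tag{5}$$

Next, let $0<\theta\le1$ and suppose $|y|\ge R+|\xi|/\theta$. Put $r=\rho\cosh s$. Then $r\ge|y|\ge R$, and

$$\theta r\ge|\xi|=\sqrt{r^2-\rho^2}\,\cos\vartheta\ge r\sqrt{1-a^4}\,\cos\vartheta .$$

Choose $\theta=\theta(\varepsilon)$ so small that this forces $\operatorname{artanh}(\cos\vartheta)\le a^{-1}\cos\vartheta$. Since $N\le a^3r$, we obtain, with $\kappa=a-a^2$,

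$$U(\zeta)\ge(ar-N/a)\cos\vartheta\ge\kappa|\xi|\qquad\text{if }|y|\ge R+|\xi|/\theta. \tag{6}$$

To absorb the polynomial factor in (3), put $\beta=(1-a)/2$ and

$$W(\zeta)=2\beta|\xi|-\log\big((1+\beta|\xi|)^2+\beta^2y^2\big).$$

This function is harmonic for $\xi\ne0$, and its normal derivatives on the imaginary axis are nonnegative. So $\varphi=2U+2W$ is subharmonic. We have $e^{-2W}\le(1+|\zeta|)^4$ and, by (5),

$$e^{-\varphi}(1+|\zeta|^2)^{-2}\ge\beta^4e^{-2|\xi|}. \tag{7}$$

ii) *Interpolation.* Let $\chi$ be the continuous function of $|y|-R-|\xi|/\theta$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and is linear in between. For $|z|\le c:=\kappa\theta/4$, we have

$$|e^{\zeta z}|\le Ce^{R|\operatorname{Im}z|}e^{\kappa|\xi|/2}$$

on the support of $\chi$. The function $b=e^{\zeta z}\bar\partial\chi$ is supported where (6) holds. For each $\xi$, its support has length two in $y$. Therefore

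$$\int|b|^2e^{-\varphi}\le Ce^{2R|\operatorname{Im}z|}\int_{\mathbf R}(R+|\xi|)^4e^{-\kappa|\xi|}d\xi\le CN^4e^{2R|\operatorname{Im}z|}.$$

Take $u$ from (3). The function $G=\chi e^{\zeta z}-u$ is entire, and (7) yields

$$\int|G|^2e^{-2|\xi|}\le CN^4e^{2R|\operatorname{Im}z|}.$$

By the mean-value inequality, $G$ has exponential type at most one and is square integrable on the imaginary axis, with the same bound. The Paley–Wiener theorem gives

$$G(\zeta)=\int_{-1}^1e^{\zeta t}\mu(t)\,dt,\qquad\|\mu\|_2\le CN^2e^{R|\operatorname{Im}z|}.$$

Near $\lambda\in\Lambda$, the function $u$ is holomorphic and $|u|^2|\zeta-\lambda|^{-2}$ is integrable. Hence $u(\lambda)=0$ and $G(\lambda)=e^{\lambda z}$. It follows that $g(z)=\int_{-1}^1g\mu$, and the Cauchy–Schwarz inequality concludes the proof. □

*Theorem 2.2:* For every $\varepsilon>0$ there are $c>0$ and $N_0$ such that

$$|g(z)|\le e^{(1+\varepsilon)N|\operatorname{Im}z|}\|g\|_\infty$$

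for all $N\ge N_0$, $g\in\mathcal E_N$, and $|z|\le c$.

*Proof:* Let $\|g\|_\infty=1$, and let $c'$ be the radius in Proposition 2.1 for $\varepsilon/2$. On the upper half disc of radius $c'$, consider the subharmonic function $\log|g(z)|-(1+\varepsilon/2)N\operatorname{Im}z$. It is at most $0$ on the diameter and at most $\log(CN^2)$ on the arc. For $|z|\le c'/2$, the harmonic measure of the arc is at most $C\operatorname{Im}z$. Since $\log N=o(N)$, the claim follows in the upper half disc. The lower one is treated in the same way. □

### C. Exact Constants

For a concave modulus of continuity $\omega\not\equiv0$, let $H^\omega$ be the class of real functions on $[0,1]$ with $|f(x)-f(x')|\le\omega(|x-x'|)$.

*Theorem 2.3:* Let $d=1$.

a) As $N\to\infty$,

$$\sup_{f\in H^\omega}d_\infty(f,\mathcal E_N)=\Big(\frac12+o(1)\Big)\,\omega\Big(\frac{\pi}{2N}\Big).$$

In particular, the worst error for $1$-Lipschitz functions is $(\pi/4+o(1))/N$.

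b) Fix $0<\delta<1$. The least $N$ such that $d_\infty(e^{iyx},\mathcal E_N)\le\delta$ on $[0,1]$ is $(1/2+o(1))|y|$ as $|y|\to\infty$.

c) For $a<x<b$,

$$\sup_{0\ne g\in\mathcal E_N}\frac{|g'(x)|}{\max_{[a,b]}|g|}=\frac{(1+o(1))N}{\min(x-a,b-x)} .$$

*Proof:* Suppose that $g_N\in\mathcal E_N$ is bounded by $B$ on $[-1,1]$, for infinitely many $N$. By Theorem 2.2 and Montel's theorem, a subsequence of $g_N(z/N)$ converges locally uniformly to an entire function $G$ with

$$|G(z)|\le Be^{|\operatorname{Im}z|}. \tag{8}$$

If the $g_N$ are real, $y_N/N\to q>1$, and $\eta>0$, then it is impossible that

$$(-1)^jg_N(j\pi/y_N)\ge\eta\qquad\text{whenever }|j\pi/y_N|\le1. \tag{9}$$

Indeed, $G$ would satisfy $G(0)\ne0$ and have at least $2qr/\pi-O(1)$ zeros in $[-r,r]$. By Jensen's formula, the mean of $\log|G|$ over $|z|=r$ would be at least $2qr/\pi-O(\log r)$. But (8) bounds this mean by $2r/\pi+\log B$.

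a) Let $q>1$ and $h=\pi/(2qN)$. Prescribe $f(1/2+jh)=(-1)^j\omega(h)/2$. Since $\omega(|x-x'|)$ is a metric, these values extend to a function $f\in H^\omega$ with $|f|\le\omega(h)/2$. Approximants with error at most $(1-\eta)\omega(h)/2$ for infinitely many $N$ would give (9) after rescaling. As $\omega(h)\ge\omega(\pi/2N)/q$, the lower bound follows.

For the upper bound we use Korneichuk's theorem [10]: a $2\pi$-periodic function with concave majorant $\omega_0$ of its modulus of continuity lies within $\omega_0(\pi/N)/2$ of the trigonometric polynomials of degree $<N$. Apply it to the even function $f((1+\cos t)/2)$ with $\omega_0(t)=\omega(t/2)$. The result is an algebraic polynomial of degree $<N$, which lies in the closure of $\mathcal E_N$.

b) On $[-1,1]$, the frequency becomes $y'=|y|/2$. The upper bound is (2). If $N=\lfloor y'/q\rfloor$ terms sufficed for some $q>1$ and arbitrarily large $y'$, the real parts of the approximants would satisfy (9).

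c) For the upper bound, restrict $g$ to the largest interval centered at $x$ and rescale it to $[-1,1]$. Bernstein's inequality for the functions (8) gives $|G'(0)|\le B$, and the bound follows.

For the lower bound, let $h_k$ be the normalized Hermite functions, which are uniformly bounded. With $m=\lfloor\sqrt n\rfloor$, put

$$g_n(t)=C_n\,h_{2n}(\sqrt{2nt})\,(te^{1-t})^m,\qquad t\ge0 .$$

The Plancherel–Rotach formula [18, Theorem 8.22.9] states that

$$h_k(\sqrt{2k+1}\cos\phi)=\frac{c_k}{\sqrt{\sin\phi}}\Big(\sin\big[(\tfrac k2+\tfrac14)(\sin2\phi-2\phi)+\tfrac{3\pi}4\big]+O(k^{-1})\Big)$$

locally uniformly for $0<\phi<\pi$, with $c_k$ of order $k^{-1/4}$. Outside any neighborhood of $t=1$, the last factor of $g_n$ is at most $e^{-c\sqrt n}$. Thus $C_n$ can be chosen so that $\sup_{t\ge0}|g_n|\to1$ and $g_n(1+u/n)-\sin(u+\phi_n)\to0$ locally uniformly in $u$, for certain phases $\phi_n$. By the mean-value theorem, $|g_n'(t_n)|\ge(1-o(1))n$ at some points $t_n\to1$.

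Now $g_n$ is $e^{-(n+m)t}$ times a polynomial of degree $n+m$. On compact intervals it is therefore a $C^1$ limit of members of $\mathcal E_{n+m+1}$. Take the largest $n$ with $n+m+1\le N$, and use the affine map that sends $x$ to $t_n$ and the endpoint nearest to $x$ to $0$. □

## III. Exponential Sums in Several Variables

### A. Explanation

We first expand a wave in the functions $(v\cdot x)^je^{i\nu\cdot x}$, $j<k$. Here $v$ is a fixed vector and $\nu$ runs through a coarse lattice of mesh $h$. The expansion has nearly the Nyquist density, with $k$ of order $h^d$.

We then imitate these functions by only slightly more real exponentials. This is possible as soon as $k$ is a large multiple of $h$. The two requirements on $k$ are compatible when $d\ge2$.

### B. Two Lemmas

The first lemma is a localized form of derivative sampling [16]. Counting lattice translates in this way is familiar from the theory of multi-tilings [7].

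*Lemma 3.1:* Let $K\subseteq\mathbf R^d$ be compact, and let $v\in\mathbf R^d$ have rationally independent coordinates. Let $h,\beta>0$, $P=2\pi/h$, and let $k\ge\lfloor P^{-d}|K^{2P}|\rfloor$ be an integer. For all large $R$ and all $y\in\mathbf R^d$, the wave $e^{iy\cdot x}$ differs on $K$ by at most $e^{-cR}$ from a sum

$$\sum_{\nu}\sum_{j<k}c_{\nu j}\,(v\cdot x)^je^{i\nu\cdot x},\qquad|c_{\nu j}|\le C,$$

extended over the points $\nu\in h(\mathbf Z+\frac12)^d$ with $\|\nu-y\|_\infty\le\beta R$. The constants do not depend on $y$.

*Proof:* Tile $\mathbf R^d$ by the cubes $Q$ of the lattice $P\mathbf Z^d$, and let $Q^*$ be the concentric closed cube of side $3P$. Put $M=\lfloor\beta PR/6\rfloor$. Let $\psi_Q$ be the indicator function of $Q$ convolved $M$ times with the uniform probability density on $[-P/M,P/M]^d$. The $\psi_Q$ form a partition of unity, and $\psi_Q$ vanishes outside $Q^*$. We retain only the cubes with $Q^*\cap K\ne\emptyset$.

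Let $\Gamma_Q$ be the set of $q\in P\mathbf Z^d$ such that $K+q$ meets $Q^*$. It contains $0$. The cubes $Q-q$, $q\in\Gamma_Q$, do not overlap and lie in $K^{2P}$, so $\#\Gamma_Q\le k$. Hence we may write

$$L(u,\tau):=\sum_Q\psi_Q(u)\prod_{q\in\Gamma_Q\setminus\{0\}}\Big(1-\frac{v\cdot u-\tau}{v\cdot q}\Big)=\sum_{j<k}\ell_j(u)\tau^j .$$

For $x\in K$ and $q\in P\mathbf Z^d$, the value $L(x+q,v\cdot x)$ is $1$ if $q=0$ and $0$ otherwise. With $\nu_0=(h/2,\dots,h/2)$, Poisson's summation formula gives, on $K$,

$$\begin{aligned}e^{iy\cdot x}&=e^{i\nu_0\cdot x}\sum_qe^{i(y-\nu_0)\cdot(x+q)}L(x+q,v\cdot x)\\&=P^{-d}\sum_{\nu\in\nu_0+h\mathbf Z^d}\ \sum_{j<k}\hat\ell_j(\nu-y)(v\cdot x)^je^{i\nu\cdot x}.\end{aligned}$$

For complex $u$ with $\|\operatorname{Im}u\|_\infty\le1$, we have

$$|\hat\psi_Q(u)|\le C\min\big(1,\,M/(P\|u\|_\infty)\big)^M .$$

Each $\ell_j$ is a finite combination of the $\psi_Q$ with polynomial coefficients that do not depend on $R$. By Cauchy's estimates, $|\hat\ell_j|\le C$ on $\mathbf R^d$, and

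$$|\hat\ell_j(u)|\le C\big(\beta R/(3\|u\|_\infty)\big)^M\qquad\text{for }\|u\|_\infty>\beta R\ge2 .$$

This justifies the summation formula for large $R$. It also shows that the omitted terms add up to $O(R^d3^{-M})$. □

The second lemma cuts a rational function into pieces. Estimates of this kind go back to Gonchar and Grigoryan [5]. We include a proof of the version needed.

*Lemma 3.2:* Let $g$ be a rational function of degree at most $m$, where $m\ge1$. Let $U\subseteq\mathbf C$ be bounded and open, and suppose $|g|\le\eta$ on $\partial U$. Let $g^U$ be the sum of the principal parts of $g$ at its poles in $U$. Then, away from the poles of $g$,

$$|g^U-1_U\,g|\le150\,m\eta .$$

*Proof:* Take a smooth function $\chi$ with values in $[0,1]$ such that $\chi=0$ on $[0,2\eta]$, $\chi=1$ on $[3\eta,\infty)$, and $|\chi'|\le2/\eta$. The function $u=1_U\chi(|g|)g-g^U$ is smooth on $\mathbf C$ and vanishes at infinity. Its derivative $\bar\partial u$ has compact support and satisfies $|\bar\partial u|\le3|g'|\,1_{\{|g|\le3\eta\}}$.

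On a ray, each of $\operatorname{Re}g$ and $\operatorname{Im}g$ is constant or takes every value at most $2m$ times. So the integral of $|g'|1_{\{|g|\le3\eta\}}$ over the ray is at most $24m\eta$. The Cauchy–Pompeiu formula, written in polar coordinates, gives $|u|\le144m\eta$. Finally, $|(1-\chi(|g|))g|\le3\eta$. □

### C. Intensities on a Rational Curve

*Proposition 3.3:* Let $0<\varepsilon\le1$, $A=e^{13/\varepsilon}$, $h>0$, and $v\in\mathbf R^d$ with $\|v\|_1\le1$. Let $k\ge2dAh$ be an integer. The following holds for all sufficiently large real $n$, with $R=hn$.

Let $X=X_1\times\dots\times X_d$, where the $X_l$ are nonempty subsets of $n^{-1}(\mathbf Z+\frac12)\cap[-1,1]$ and $X_1\subseteq(0,1]$. Then there is $\Lambda\subseteq\mathbf R^d$ with

$$\#\Lambda\le2k\prod_{l=1}^d\big(\#X_l+\lceil\varepsilon n\rceil\big)$$

such that, on $[-1,1]^d$,

$$d_\infty\big((v\cdot x)^je^{\pm iRa\cdot x},V(\Lambda)\big)\le e^{-n/2k}\qquad(a\in X,\ 0\le j<k).$$

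*Proof:* i) *A chain of rational functions.* Put $\eta=e^{-n}$. Define the sets of nodes $Y_1=iX_1\cup(-iX_1)$ and $Y_l=X_l$ for $l\ge2$. Let

$$m_l=\#Y_l+\lceil\varepsilon n\rceil,\qquad\phi_l(w)=\frac{e^{-8n}\,w^{m_l}}{\prod_{b\in Y_l}(w-b)} .$$

These functions have real coefficients, and $\#Y_l\le3n$, $m_l\le5n$.

The nodes of $Y_l$ are collinear and $1/n$-separated. The $j$th nearest node to any point $w$ is thus at distance at least $(j-1)/2n$. Since $r!/(2n)^r\ge e^{-2n}$ for all $r$, the denominator of $\phi_l$ has modulus at least $e^{-2n}\operatorname{dist}(w,Y_l)$. For $|w|\le2$ this gives $|\phi_l(w)|\le\eta^2/\operatorname{dist}(w,Y_l)$. Hence

$$|w|\le2,\quad\operatorname{dist}(w,Y_l)\ge\eta\quad\Longrightarrow\quad|\phi_l(w)|\le\eta. \tag{10}$$

All nodes have modulus at least $1/2n$, so (10) applies whenever $|w|\le\eta$. On the other hand,

$$|w|\ge A\quad\Longrightarrow\quad|\phi_l(w)|\ge e^{-8n}2^{-3n}A^{\varepsilon n}\ge e^{2n}\ge A. \tag{11}$$

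Define rational functions of a complex variable $s$ by

$$w_1=s,\qquad w_{l+1}=\phi_l(w_l)\quad(1\le l\le d),\qquad t=w_{d+1}.$$

They have real coefficients and degrees at most $m:=m_1\cdots m_d$. The function $t$ has a zero of order $m$ at $s=0$, and therefore no other zero.

ii) *The curve.* Consider the bounded open sets

$$U_\pm=\{s:\operatorname{dist}(s,\pm iX_1)<\eta\},$$

$$G_\pm=\{s\in U_\pm:\operatorname{dist}(w_l(s),X_l)<\eta\text{ for }2\le l\le d\}.$$

By repeated use of (10), $|w_l|\le\eta$ on $\partial U_\pm$ for all $l\ge2$. At a point of $\partial G_\pm$, some $w_l$ with $1\le l\le d$ is at distance exactly $\eta$ from $Y_l$. So $|t|\le\eta$ on $\partial G_\pm$, again by (10). With the notation of Lemma 3.2, put

$$\gamma(s)=R\Big(s,\ i\big(w_2^{U_+}-w_2^{U_-}\big),\ \dots,\ i\big(w_d^{U_+}-w_d^{U_-}\big)\Big)+i\big(t^{G_+}-t^{G_-}\big)v .$$

The sets $U_-$ and $G_-$ are the complex conjugates of $U_+$ and $G_+$. Therefore $\gamma(s)\in\mathbf R^d$ for real $s$.

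Let $\delta=400\,dRm\eta$, which is $O(n^{d+1}e^{-n})$. A point $s\in G_\pm$ determines $a\in X$ by the conditions $|s\mp ia_1|<\eta$ and $|w_l(s)-a_l|<\eta$, $l\ge2$. If $t(s)$ is finite, Lemma 3.2 gives

$$\big\|\gamma(s)\mp i\big(Ra+t(s)v\big)\big\|_1\le\delta. \tag{12}$$

Every choice of sign, of $a\in X$, and of a value $t(s)=\tau$ with $|\tau|>\eta$ occurs in (12). Indeed, $\phi_l$ has one pole in the $\eta$-disc about a node, and $|\phi_l|\le\eta$ on its boundary. By the argument principle, $\phi_l$ takes every value of modulus $>\eta$ in this disc. All points of the disc have modulus $>\eta$. So we can solve successively for $w_d,w_{d-1},\dots,w_1$.

iii) *The maximum principle.* Let $V_0$ be the span of the functions

$$\partial_s^je^{\gamma(s)\cdot x}\big|_{s=0},\qquad0\le j<km .$$

Let $\mu$ be a complex measure on $[-1,1]^d$ of norm at most one that annihilates $V_0$, and put $F(\zeta)=\int e^{\zeta\cdot x}d\mu(x)$. Then $F$ and its first partial derivatives are bounded by $e^{\|\operatorname{Re}\zeta\|_1}$. The function $F\circ\gamma$ vanishes to order at least $km$ at $0$.

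Consider

$$D=\{s:|t(s)|<e^n\}\setminus\{s\in G_+\cup G_-:|t(s)|\ge1\}.$$

This set is open because $|t|\le\eta$ on $\partial G_\pm$. By (11), $|w_l|<A$ on $\overline D$ for $1\le l\le d$. Thus $D$ is bounded and $\gamma$ is holomorphic near $\overline D$. By Lemma 3.2,

$$\|\gamma\|_1\le dAR+1+\delta\le2dAR\le kn\qquad\text{on }\overline D .$$

The quotient $H=(F\circ\gamma)/t^k$ is holomorphic near $\overline D$. At a boundary point of $D$ there are two cases. If $|t|=e^n$, then $|H|\le1$ by the last estimate. Otherwise the point lies in $G_\pm$ and $|t|=1$, and then $|H|\le e^{1+\delta}\le3$ by (12). We conclude that

$$|F(\gamma(s))|\le3|t(s)|^k\qquad\text{on }D .$$

Together with (12) and the remark following it, this shows that

$$|F(\pm i(Ra+\tau v))|\le6\delta\qquad\text{for all }a\in X\text{ and }|\tau|=\delta^{1/k}.$$

Cauchy's estimates at $\tau=0$ now give, for $j<k$ and large $n$,

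$$\Big|\int(v\cdot x)^je^{\pm iRa\cdot x}d\mu\Big|\le6\,k!\,\delta^{1/k}\le\tfrac12e^{-n/2k}.$$

By the Hahn–Banach theorem, each of these finitely many functions lies within $\frac12e^{-n/2k}$ of $V_0$.

Finally, let

$$\Lambda=\{\gamma(j\alpha):0\le j<km\} \tag{13}$$

with $\alpha>0$. As $\alpha\to0$, divided differences of $e^{\gamma(s)\cdot x}$ at the points $j\alpha$ converge uniformly to multiples of the functions spanning $V_0$. A sufficiently small $\alpha$ therefore has the required property. □

### D. The Nyquist Density

*Theorem 3.4:* Let $d\ge2$, and let $K,S\subseteq\mathbf R^d$ be compact with $S=-S$.

a) For every $\varepsilon>0$ there is $c>0$ with the following property. For all large $R$ there is $\Lambda\subseteq\mathbf R^d$ such that

$$\#\Lambda\le\big(|K||S|+\varepsilon\big)\Big(\frac R{2\pi}\Big)^d$$

and $d_\infty(e^{iy\cdot x},V(\Lambda))\le e^{-cR}$ on $K$ for all $y\in RS$.

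b) If a linear space $V\subseteq C(K)$ satisfies $d_\infty(e^{iy\cdot x},V)\le\delta$ for all $y\in RS$, then

$$\dim V\ge(1-\delta^2)|K||S|(R/2\pi)^d .$$

*Proof:* a) After dilations, we may assume $K\subseteq[-1,1]^d$ and $S\subseteq[-\frac12,\frac12]^d$. Fix $0<\varepsilon_0<1$. Let $S'$ be the union of the closed cubes of the lattice $\beta\mathbf Z^d$ that meet $S^\beta$. Choose $\beta\le1/4$ so small that $|S'|\le|S|+\varepsilon_0$. The set $S'$ is symmetric and lies in $[-1,1]^d$.

We will use Proposition 3.3 with $\varepsilon_0\beta$ in place of $\varepsilon$. This determines $A$. Next, put

$$k=\big\lfloor(|K|+\varepsilon_0)(h/2\pi)^d\big\rfloor$$

and fix $h$ so large that $|K^{4\pi/h}|\le|K|+\varepsilon_0$ and $k\ge2dAh$. The last condition can be met because $d\ge2$. Fix $v$ with rationally independent coordinates and $\|v\|_1\le1$, and let $n=R/h$.

There are $|S'|/(2\beta^d)$ cubes of $S'$ in the half space $y_1\ge0$. Apply Proposition 3.3 to the intersection of each of them with $n^{-1}(\mathbf Z+\frac12)^d$. Let $\Lambda$ be the union of the resulting sets. For large $R$,

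$$\begin{aligned}\#\Lambda&\le k|S'|\beta^{-d}\big((1+\varepsilon_0)\beta n+2\big)^d\\&\le(|K|+\varepsilon_0)(|S|+\varepsilon_0)(1+2\varepsilon_0)^d(R/2\pi)^d .\end{aligned}$$

This is the required bound if $\varepsilon_0$ is small.

For $y\in RS$, all frequencies $\nu$ in Lemma 3.1 belong to $RS'$. The sum in that lemma has $O(R^d)$ terms with bounded coefficients. Each of its functions lies within $e^{-R/2hk}$ of $V(\Lambda)$. Part a) follows.

b) This is the classical trace argument; cf. Landau [11]. We may assume $|K|>0$ and $\dim V<\infty$. Let $u_1,\dots,u_N$ be an orthonormal basis of the image of $V$ in $L^2(K)$, extended by zero. The assumption implies $\sum_j|\hat u_j(y)|^2\ge(1-\delta^2)|K|$ for $y\in RS$. By Plancherel's theorem, the integral of this sum over $\mathbf R^d$ is $(2\pi)^dN$. □

### E. Comments

a) For $d=1$, $K=[0,1]$, and $S=[-1,1]$, the formula of Theorem 3.4 would give $R/\pi$ terms. By Theorem 2.3 b), even a single wave of frequency $R$ needs about $R/2$. The assumption $d\ge2$ is therefore necessary.

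b) Since $\|\gamma(0)\|_1\le\delta$, the intensities (13) may be taken exponentially small. An equally small translation of $\Lambda$ makes all their coordinates negative and keeps the error exponentially small. So Theorem 3.4 also holds with the sign convention of [17].

c) It is well known that coalescing intensities produce spaces of polynomials times an exponential; see de Boor and Ron [1]. Which space arises depends on the arrangement of the points. A lattice gives the polynomials of bounded degree in each variable. The curves $\gamma$ give spaces of nearly the Nyquist density.

## IV. Algorithmic Implications

The algorithms of [17] fix the hidden layer essentially in advance and then solve a linear problem. The best error that any $N$-dimensional linear space can guarantee on a class is its Kolmogorov width. We compare with this quantity for the mean-square analog of the Lipschitz class,

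$$B=\{f\in H^1([0,1]^d):\|f\|_2^2+\|\nabla f\|_2^2\le1\}.$$

### A. Hidden Layers Fixed in Advance

Expand $f$ in the normalized functions $\prod_l\cos(\pi k_lx_l)$, where the $k_l$ are nonnegative integers. Then $B$ is the ellipsoid $\sum_k(1+\pi^2\|k\|_2^2)|c_k|^2\le1$. Its width $D_N$ in $L^2$ is its $(N+1)$st largest semiaxis. Counting lattice points gives

$$D_N=(1+o(1))\frac{v_d^{1/d}}{2\pi}N^{-1/d}, \tag{14}$$

where $v_d$ is the volume of the Euclidean unit ball.

*Theorem 4.1:*

a) Let $d\ge2$ and let $\sigma$ be nearly exponential. For every $N$ there are $N$ units $\sigma(\lambda_u\cdot x+b_u)$, independent of the target, whose span $V_N$ satisfies

$$\sup_{f\in B}d_2(f,V_N)=(1+o(1))D_N .$$

b) Let $d\ge1$. Let $\mathcal G_n$ be the union of the spaces $V(\Lambda_1\times\dots\times\Lambda_d)$ over all sets $\Lambda_l\subseteq\mathbf R$ with $\#\Lambda_l\le n$. Then

$$\sup_{f\in B}d_2(f,\mathcal G_n)=\frac{1+o(1)}{2n}.$$

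*Proof:* For $f\in B$, let $f_R$ be the part of the cosine series with $\pi\|k\|_2\le R$. Then $\|f-f_R\|_2\le1/R$. Moreover, $f_R$ is a combination of $O(R^d)$ waves with $\|y\|_2\le R$ and bounded coefficients.

a) Fix $0<\varepsilon<1$ and put $R=2\pi(1-\varepsilon)(N/v_d)^{1/d}$. Apply Theorem 3.4 a) with $K=[0,1]^d$ and the unit ball $S$. For large $N$, it provides a set $\Lambda$ with $\#\Lambda\le N-1$ and

$$\sup_{f\in B}d_2(f,V(\Lambda))\le1/R+CR^de^{-cR}.$$

For $\lambda\in\Lambda$, the exponent $\lambda\cdot x-\|\lambda\|_1$ is nonpositive on the cube. By the definition of a nearly exponential function, $e^{\lambda\cdot x}$ is thus a uniform limit of functions $a\sigma(\lambda'\cdot x+b)+a'$. One further unit with zero input weights supplies the constants.

The best approximants from $V(\Lambda)$ to members of $B$ form a bounded set in a finite-dimensional space. Hence one choice of units reproduces all of them within $e^{-R}$. Now let $\varepsilon\to0$ slowly and use (14). The opposite inequality is the definition of $D_N$.

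b) For the upper bound, take $R=2(1-\varepsilon)n$. Approximate each wave in $f_R$ by a product of the polynomials (2).

For the lower bound, put $t=2x_1-1$, $y=(1+2\varepsilon)n$, and

$$f(t)=e^{-\sqrt n\,t^2}\cos yt .$$

Let $g\in\mathcal E_n$ be univariate, and let $c_0\le1$ be the radius in Proposition 2.1. In the integral

$$\int_{-1}^1g(t)e^{-\sqrt n\,t^2}e^{\pm iyt}dt,$$

replace the segment $[-c_0/2,c_0/2]$ by the other three sides of the rectangle of height $\pm c_0/4$ over it. On these sides, the integrand is at most

$$Cn^2\|g\|_2\exp\big(-\varepsilon n|\operatorname{Im}t|-\sqrt n\operatorname{Re}(t^2)\big)\le Ce^{-c\sqrt n}\|g\|_2 .$$

The rest of $[-1,1]$ contributes an amount of the same form. Since $\|f\|_2\ge cn^{-1/8}$, we obtain

$$\Big|\int_{-1}^1fg\Big|\le o(1)\|f\|_2\|g\|_2$$

uniformly in $g\in\mathcal E_n$.

A member of $\mathcal G_n$ is such a sum in $x_1$ for fixed $x_2,\dots,x_d$. By the Cauchy–Schwarz inequality, the same estimate holds on the cube. Thus $d_2(f,\mathcal G_n)=(1-o(1))\|f\|_2$. On the cube, we also have $\|\nabla f\|_2=(2+o(1))y\|f\|_2$. Normalize $f$ and let $\varepsilon\to0$. □

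### B. Examples

The set $\mathcal G_n$ contains the exponential polynomials of maximal degree $n-1$ used in both algorithms of [17]. It also allows uneven spacing that depends on the target. By Theorem 4.1 and (14), for $d\ge2$ these sums of $n^d$ terms are asymptotically larger than necessary by the factor

$$\frac{\pi^d}{v_d}=\pi^{d/2}\,\Gamma\Big(\frac d2+1\Big)=\frac{2^d}{v_d}\cdot\Big(\frac\pi2\Big)^d .$$

| $d$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\pi^d/v_d$ | 3.14 | 7.40 | 19.7 | 58.1 |
| $(\pi/2)^d$ | 2.47 | 3.88 | 6.09 | 9.56 |

The factor $2^d/v_d$ is the familiar price of using a cube of degrees in place of a ball; cf. Trefethen's Euclidean degree [19]. The factor $(\pi/2)^d$ is the loss of resolution of polynomials, which the curves of Section III remove.

## V. Discussion

In one variable, Ritter's passage through polynomials is asymptotically optimal among all real exponential sums, whether or not the intensities are chosen continuously. Since $e^t$ is nearly exponential, $\pi/4$ is the best asymptotic constant for Lipschitz functions that holds for his whole class of activation functions. In two or more variables, suitable input weights make a fixed hidden layer asymptotically as good on $B$ as any linear space of the same dimension.

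The results have three limits. First, the lower bounds of Section II and Theorem 4.1 b) concern exponential sums. They do not cover logistic networks with arbitrary weights, for which we leave the logarithmic gap of [14] open. Second, for $d\ge2$ we have not determined the constant when arbitrary intensities may depend on the target. Third, the construction of Section III is asymptotic and relies on cancellation. We give no bound on its output weights, and it is not proposed as a numerical method.
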